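# Private Outsourcing of Distances with Optimal Additive Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

In outsourced Bayesian optimization, a curator replaces $n$ sensitive inputs in $\mathbb R^d$ by a differentially private point set with nearly the same pairwise distances. A random projection leaves a relative error, so its additive error grows with the diameter of the data. This paper determines how small a *purely additive* error can be. Consider $(\epsilon,\delta)$-privacy against a unit displacement of one input, and let $q=\min\{d,n,\log(1/\delta)\}$. We give a transformation with error $O((\log n+\sqrt{q\log n})/\epsilon)$ on all pairs at once. We prove a matching lower bound when $q\le n^{0.99}$ and $\delta\le\min\{1/n,\epsilon^2\}$. For inverse-polynomial $\delta$, the optimum is thus $\Theta(\log n/\epsilon)$ in every dimension, as on the real line. The main tool is a spanner whose vertices are averages of inputs. It has constant stretch and constant sensitivity on every finite metric, so all distance scales together cost no more privacy than one, up to a constant.

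## 1 Introduction

Kharkovskii, Dai and Low (2020) study *Bayesian optimization* (BO) with two parties. A *curator* holds a sensitive dataset and releases a transformed copy under *differential privacy* (DP). A *modeler* runs a proprietary *Gaussian process* (GP) method on the copy. An isotropic GP sees its inputs only through their distances, so their PO-GP-UCB algorithm uses a random projection, which preserves distances up to a relative error.

Privacy does not obviously call for a relative error. It hides a displacement of length one, however far apart the inputs are. Relative error is also costly to the modeler, whose kernel the curator may not know. For the exponential kernel, the logarithmic error of a covariance is exactly the *additive* error of the distance divided by the length-scale.

The closest earlier work is that of Kenthapadi et al. (2013), later extended to sparse projections and Laplace noise by Stausholm (2021). Both protect changes of unit $\ell_1$ norm. Kenthapadi et al. project to $r$ dimensions, add noise of variance $\sigma^2$, and estimate a squared distance $D^2$ with variance
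$$2D^4/r+8\sigma^2D^2+8\sigma^4r .$$
They observe that the best $r$ is about $D^2/\sigma^2$, and suggest a separate projection for each range of distances. With $L$ ranges and $\delta=n^{-\Theta(1)}$, this suggestion yields additive error $O(\sqrt L\log n/\epsilon)$, because the ranges share the privacy budget. Here $L$ is logarithmic in the dimension or the diameter, so the bound is $O(\log^{3/2}n/\epsilon)$ when these are polynomial in $n$. Under pure privacy for Euclidean displacements, Hu et al. (2026) perturb individual points in order to compute matchings, at a cost of order $\min\{n,d\}/\epsilon$ per distance. None of these works determines the optimal error for releasing all distances.

We therefore ask: *What is the least additive distortion of a private copy of a dataset, and must it grow with the number of scales?*

Our algorithm (Section 3.2) has no dependence on the number of scales and allows every $\delta$ down to zero. With the lower bound of Section 3.4, it gives the following rates for $\epsilon\le1$ and $\delta\le\min\{1/n,\epsilon^2\}$.

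| Regime | Optimal additive distortion |
|---|---|
| $\delta=n^{-\Theta(1)}$, any $d$ | $\Theta(\log n/\epsilon)$ |
| $\delta=0$, $\log n\le d\le n^{0.99}$ | $\Theta(\sqrt{d\log n}/\epsilon)$ |
| any $q\le n^{0.99}$ | $\Theta((\log n+\sqrt{q\log n})/\epsilon)$ |

For larger $q$, our bounds differ by a factor $O(\sqrt{\log n})$. The algorithm uses the fact that the curator sees all inputs together. It sketches differences between averages of inputs, and it sketches each difference only once, at its own scale.

## 2 Notations and Preliminaries

**Problem Setting.** The curator holds $\mathcal X\in\mathbb R^{n\times d}$ with rows $x_1,\dots,x_n$, where $n\ge2$, and releases $\mathcal Z$ with rows $z_1,\dots,z_n$. The rows need not be bounded. Write $D_{ij}\triangleq\|x_i-x_j\|$. The *additive distortion* is
$$\operatorname{dis}(\mathcal X,\mathcal Z)\triangleq\max_{i,j}\big|\,\|z_i-z_j\|-D_{ij}\big| .$$
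As in Kharkovskii et al., function values that the curator reports later are treated as non-sensitive. Our privacy guarantee concerns $\mathcal Z$.

**Differential Privacy (DP).** We use their notion of neighboring datasets.

**Definition 1.** Two datasets are *neighbors* if they differ in one row, by a vector of Euclidean norm at most $1$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $P(\mathcal M(\mathcal X)\in O)\le\exp(\epsilon)P(\mathcal M(\mathcal X')\in O)+\delta$ for all neighbors $\mathcal X,\mathcal X'$ and all events $O$.

Throughout, $0<\epsilon\le1$, $0\le\delta\le1/2$ and $\log(1/0)=\infty$. We write $\mathbf 1_i$ for the $i$-th basis vector of $\mathbb R^n$, and set
$$q\triangleq\min\{d,n,\log(1/\delta)\},\qquad m\triangleq\lceil q+\log n\rceil,\qquad \tau\triangleq\lceil256\log(6n)\rceil,$$
$$\sigma\triangleq1000\sqrt m/\epsilon,\qquad \theta\triangleq\sigma\sqrt\tau=O\big((\log n+\sqrt{q\log n})/\epsilon\big).$$
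The constants are not optimized.

**The PO-GP-UCB Transformation.** The curator of Kharkovskii et al. centers $\mathcal X$, possibly enlarges its singular values, and multiplies it on the right by a Gaussian matrix. We cannot use this as a baseline because, contrary to their Theorem 1, it is not $(\epsilon,\delta)$-DP for any $\delta<1$.

To see this, take the neighbors $\mathcal X=(-1,0,1)^\top$ and $\mathcal X'=(-1,1,1)^\top$. In either branch of their algorithm, each output column is almost surely a nonzero multiple of the centered input. Hence $z_2=0$ has probability one under $\mathcal X$ and probability zero under $\mathcal X'$. Their proof compares densities of Gaussians that are supported on different subspaces.

## 3 Outsourcing with Additive Distortion

The curator first obtains a crude private estimate of the distances. This estimate determines which vectors are sketched in a second round, and with how many coordinates.

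### 3.1 Transformation via Nested Random Projections

Let $(a_e)_{e\in E}$ be finitely many vectors in $\mathbb R^n$, and let $u_e\triangleq\sum_p a_e(p)x_p$. Given integers $r_e\ge\tau$, the *ideal sketch* is
$$Y_{et}=r_e^{-1/2}\langle u_e,\xi_t\rangle+\sigma g_{et},\qquad e\in E,\quad 1\le t\le r_e, \tag{1}$$
where the $\xi_t\sim\mathcal N(0,I_d)$ and $g_{et}\sim\mathcal N(0,1)$ are independent.

**Lemma 1.** *If $\sum_e a_e(p)^2\le1$ for every $p$, there is an $(\epsilon/2,\delta/2)$-DP mechanism* Sketch *whose output law, on every dataset, is within total variation distance $0.024$ of (1).*

The proof (Appendix A.1) alters the Gaussian noise slightly, so that even $\delta=0$ is allowed.

All vectors use initial segments of the same sequence $\xi_1,\xi_2,\dots$, so sketches of different lengths can be compared. With $r=\min\{r_e,r_{e'}\}$, we estimate $\langle u_e,u_{e'}\rangle$ by
$$G_{ee'}\triangleq\sqrt{r_er_{e'}}\Big(\frac1r\sum_{t\le r}Y_{et}Y_{e't}-\sigma^2\mathbb 1_{e=e'}\Big). \tag{2}$$
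When $r_e$ is about $\|u_e\|^2/\sigma^2$, the error is of order $\theta\max\{\|u_e\|,\|u_{e'}\|\}$. We need error of order $\theta D_{ij}$ in $D_{ij}^2$. It remains to choose the $u_e$ so that every $x_i-x_j$ is an economical combination of them.

### 3.2 The Curator Part

**Definition 2.** Let $\rho$ be a metric on $\{1,\dots,n\}$. A *link* $e$ consists of two probability vectors $\nu_e,\nu_e'\in\mathbb R^n$, called its ends, and a weight $\lambda_e>0$. Its *length* $\ell_e$ is the $\rho$-diameter of the union of their supports, and its *cost* is $\lambda_e^{-1/2}$. Links form a graph on probability vectors. The length and cost of a walk are sums over its links, counted with multiplicity.

**Lemma 2 (averaging spanner).** *For every metric $\rho$ on $n$ points, there is a set of at most $3n^2$ links such that:*

*(a) every point $p$ has load $\sum_e\lambda_e(\nu_e(p)-\nu'_e(p))^2\le16$;*

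*(b) for all $i\ne j$, some walk $W_{ij}$ from $\mathbf 1_i$ to $\mathbf 1_j$ has cost at most $17$ and length at most $512\rho(i,j)$.*

The proof is in Appendix A.2. Load controls privacy, while cost and length control accuracy. No assumption on the dimension or aspect ratio of $\rho$ is needed.

Put $a_e=\frac14\sqrt{\lambda_e}(\nu_e-\nu'_e)$. Telescoping along $W_{ij}$ gives
$$x_i-x_j=\sum_{e\in W_{ij}}c_eu_e,\qquad c_e=\pm4\lambda_e^{-1/2}, \tag{3}$$
where each sign is determined by the direction of traversal.

> **Algorithm 1 (The curator part)**
>
> 1. Run Sketch with $a_i=\mathbf 1_i$ and $r_i=\tau$, obtaining $Y_1,\dots,Y_n\in\mathbb R^\tau$. Set $\rho(i,j)=2\|Y_i-Y_j\|$.
> 2. Build the links and walks of Lemma 2 for $\rho$.
> 3. Run Sketch with fresh randomness, $a_e=\frac14\sqrt{\lambda_e}(\nu_e-\nu_e')$ and $r_e=\tau+\lceil\lambda_e\ell_e^2/\sigma^2\rceil$. Compute (2).
> 4. Set $S_{ij}=\sum_{e,e'\in W_{ij}}c_ec_{e'}G_{ee'}$ and $\hat D_{ij}=\sqrt{\max\{S_{ij},0\}}$.
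> 5. Release the first $\mathcal Z$ in a fixed enumeration of $\mathbb Q^{n\times d}$ whose misfit $\max_{i<j}\big|\|z_i-z_j\|-\hat D_{ij}\big|$ is within $\theta$ of the infimum.

The noise in Sketch has a density, so $\rho$ is almost surely a metric.

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP. There is an absolute constant $C$ such that, for every $\mathcal X$, with probability at least $0.9$,*
$$\operatorname{dis}(\mathcal X,\mathcal Z)\le\frac C\epsilon\Big(\log n+\sqrt{q\log n}\Big).$$

The proof (Appendix A.3) sums the errors of (2) along each walk.

Several ingredients have precedents. Answering queries through a low-sensitivity family of other queries is the principle of the matrix mechanism (Li et al., 2010), and Xiao et al. (2010) use hierarchical averages for this purpose. Nested nets are standard in spanner constructions (Har-Peled and Mendel, 2006). Indyk and Wagner (2021) store relative locations in a hierarchy to compress metrics. The new ingredient is Lemma 2, which makes load, cost and stretch simultaneously constant on an arbitrary metric.

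### 3.3 The Modeler Part

The release is a point set in $\mathbb R^d$, so every kernel on $\mathbb R^d$ gives a valid covariance matrix on it. The modeler may choose the kernel afterwards. Write $k_{xx'}$ and $k_{zz'}$ for the covariances of two inputs and of their images.

**Corollary 1.** *Suppose $\operatorname{dis}(\mathcal X,\mathcal Z)\le\alpha$. The following hold for all length-scales $l$ at once.*

*(a) For a Matérn kernel of smoothness $\beta\ge1/2$, $|\log(k_{zz'}/k_{xx'})|\le\sqrt{2\beta}\,\alpha/l$ for all pairs.*

*(b) For the squared exponential kernel with signal variance $\sigma_y^2$, $|k_{zz'}-k_{xx'}|\le\sigma_y^2\alpha/l$ for all pairs.*

*(c) Suppose $|k_{zz'}-k_{xx'}|\le\eta$ for all pairs. Let $f$ be a centered GP on $\mathcal X$ with kernel $k$, independent of $\mathcal Z$. The modeler picks $T$ rows using only $\mathcal Z$ and observes them with independent noise of variance $\sigma_0^2$. Let $\tilde\mu,\tilde\sigma^2$ be the posterior mean and variance computed on $\mathcal Z$ with noise variance $\sigma_0^2+2\eta T$. Then, for every input $x$ with image $z$,*
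$$\mathbb E\big[(f(x)-\tilde\mu(z))^2\mid\mathcal Z\big]\le\tilde\sigma^2(z)+2\eta .$$

The proof is in Appendix A.4. These bounds involve neither the diameter nor the diagonal dominance assumption of Kharkovskii et al.

### 3.4 Analysis and Discussion

**Theorem 2.** *Let $n\ge55$ and $\delta\le\min\{1/n,\epsilon^2\}$. For every $(\epsilon,\delta)$-DP mechanism, the following hold.*

*(a) In every dataset, some row can be moved by at most $\log n/(4\epsilon)$ so that, on the resulting dataset, the distortion exceeds $\log n/(20\epsilon)$ with probability greater than $0.1$.*

*(b) On some dataset, the distortion exceeds*
$$\frac c\epsilon\Big(\log n+\sqrt{q\log(2n/q)}\Big)$$
*with probability greater than $0.1$, where $c>0$ is an absolute constant.*

The proof (Appendix A.5) uses the packing method of Hardt and Talwar (2010). If $q\le n^{0.99}$, then $\log(2n/q)\ge0.01\log n$, which gives the table in Section 1.

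*Remark 1.* For $\delta=n^{-\Theta(1)}$, part (a) shows that Algorithm 1 is optimal, up to a constant, in a small neighborhood of *every* dataset. In particular, large singular values, which PO-GP-UCB relies on, do not permit a better additive guarantee.

*Remark 2.* Theorem 2 also applies to mechanisms that release an arbitrary table of estimated distances. Requiring a Euclidean output therefore does not change the rates.

*Remark 3.* Theorem 1 concerns accuracy, and we make no claim about running time. In particular, line 5 is a nonconvex problem. If $\mathcal Z$ may lie in $\mathbb R^{n\times n}$, it becomes a binary search over semidefinite feasibility problems.

## 4 Conclusion and Future Work

A curator can privately release a dataset with purely additive distortion that does not depend on its diameter or its number of scales. For inverse-polynomial $\delta$, the optimal distortion does not depend on the dimension either.

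Two questions remain open. The first is the gap when $q$ is close to $n$: for pure DP with $d\ge n$, we place the optimum between the orders $\sqrt n/\epsilon$ and $\sqrt{n\log n}/\epsilon$. The second is whether an efficient algorithm attains these rates with constants small enough for practical BO.

## References

- Borgs, C., Chayes, J., Smith, A., and Zadik, I. Private algorithms can always be extended. arXiv, 2018.
- Dwork, C. and Roth, A. *The Algorithmic Foundations of Differential Privacy*. 2014.
- Fitzsimons, J. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
- Har-Peled, S. and Mendel, M. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.
- Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.
- Hu, H. B., Nguyen, D., and Rahimian, M. A. Matching under metric privacy. arXiv:2611.31208, 2026.
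- Indyk, P. and Wagner, T. Optimal (Euclidean) metric compression. arXiv:2110.03152, 2021.
- Kenthapadi, K., Korolova, A., Mironov, I., and Mishra, N. Privacy via the Johnson–Lindenstrauss transform. *J. Privacy and Confidentiality*, 2013.
- Kharkovskii, D., Dai, Z., and Low, B. K. H. Private outsourced Bayesian optimization. *ICML*, 2020.
- Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- Li, C., Hay, M., Rastogi, V., Miklau, G., and McGregor, A. Optimizing linear counting queries under differential privacy. *PODS*, 2010.
- McMullen, P. Inequalities between intrinsic volumes. *Monatsh. Math.*, 1991.
- Stausholm, N. M. Improved differentially private Euclidean distance approximation. *PODS*, 2021.
- Vitale, R. A. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.
- Xiao, X., Wang, G., and Gehrke, J. Differential privacy via wavelet transforms. *ICDE*, 2010.

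## A Proofs and Derivations

The standard facts (F1)–(F4) and Lemmas 3 and 4 are stated in Appendix A.6. For a compact set $\mathcal K$, let $w(\mathcal K)\triangleq\mathbb E\max_{u\in\mathcal K}\langle g,u\rangle$, where $g$ is standard Gaussian.

### A.1 Proof of Lemma 1

For a sequence $\zeta=(\zeta_t)$, define
$$H_p\zeta\triangleq\big(r_e^{-1/2}a_e(p)\zeta_t\big)_{e,\,t\le r_e},\qquad b_{pt}\triangleq\sum_{e:\,r_e\ge t}a_e(p)^2/r_e .$$
Moving row $p$ by $v$ shifts the noiseless part of (1) by $H_p\zeta$, where $\zeta_t=\langle v,\xi_t\rangle$. The hypothesis on the $a_e$ gives
$$\|H_p\zeta\|^2=\sum_tb_{pt}\zeta_t^2,\qquad\sum_tb_{pt}\le1,\qquad b_{pt}\le\frac1{\max\{t,\tau\}}. \tag{4}$$
Let $\gamma_p\triangleq H_p^\top g$. By (4), $\|\gamma_p\|$ has mean at most $1$ and is $\tau^{-1/2}$-Lipschitz in $g$. Thus (F1) yields
$$\mathbb E\max_p\|\gamma_p\|\le1+\sqrt{2\log n/\tau}\le2. \tag{5}$$
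In all cases below, the directions $\xi_t$ are not released.

**Case 1: $q=\min\{d,n\}$ and $d\le n+1$.** Here $d\le q+1\le m$. Draw the $\xi_t$ and let
$$\mathcal K_\xi\triangleq\operatorname{conv}\big\{H_p(\langle v,\xi_t\rangle)_t:\ p\le n,\ \|v\|\le1\big\}.$$
In (1), replace the Gaussian noise by that of Lemma 3, with body $\mathcal K_\xi$ and $\epsilon'=\epsilon/4$. For every $\xi$, the result is $(\epsilon/4,0)$-DP. Applying (F1) conditionally on $g$, and then (5), gives
$$\mathbb E\,w(\mathcal K_\xi)=\mathbb E\max_p\Big\|\sum_t\gamma_{pt}\xi_t\Big\|\le2\big(\sqrt d+\sqrt{2\log n}\big)\le6\sqrt m .$$
The total variation distance from (1) is therefore at most $6\sqrt m/(\sigma\epsilon')=0.024$.

**Case 2: $q=n$ and $d>n+1$.** Apply Case 1 to a matrix in $\mathbb R^{n\times(n+1)}$ with Gram matrix $\mathcal X\mathcal X^\top$. This leaves the law of (1) unchanged.

Any two such matrices differ by an orthogonal map. Applying an orthogonal map to all the $\xi_t$ changes neither their law nor $\mathcal K_\xi$. Hence the output law does not depend on which matrix is used. The rows of two neighbors together span at most $n+1$ dimensions, so their representatives can be chosen to be neighbors. Privacy follows from Case 1.

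**Case 3: $q=\log(1/\delta)<\min\{d,n\}$.** Here $m\ge\log(n/\delta)$. On the coordinates with $t\le m$, use Lemma 3 with $\epsilon'=\epsilon/4$ and
$$\mathcal K\triangleq\operatorname{conv}\big\{H_p\zeta:\ p\le n,\ \|\zeta\|\le3\sqrt m,\ \zeta_t=0\text{ for }t>m\big\}.$$
On the other coordinates, keep the Gaussian noise. By (5), $w(\mathcal K)\le6\sqrt m$, so the total variation distance is again at most $0.024$.

Fix two neighbors, differing by $v$ in row $p$. The $\zeta_t=\langle v,\xi_t\rangle$ are independent centered Gaussians of variance at most $1$. By (4) and (F1), the inequalities
$$\sum_{t\le m}\zeta_t^2\le9m,\qquad\sum_{t>m}b_{pt}\zeta_t^2\le9$$
both hold except with probability $2\exp(-2m)\le2\delta^2/n^2\le\delta/4$.

Condition on a $\xi$ for which they hold. For this pair of neighbors, the first group of coordinates satisfies the $(\epsilon/4,0)$-DP inequality. The second satisfies the $(\epsilon/4,\delta/4)$-DP inequality by (F2), since
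$$12\sqrt{2\log(5/\delta)}/\epsilon\le24\sqrt m/\epsilon<\sigma .$$
Composing the two and adding the exceptional probability gives $(\epsilon/2,\delta/2)$-DP. ∎

### A.2 Proof of Lemma 2

Rescale $\rho$ so that its smallest nonzero value is $2$, and break all ties by index. To bound loads, we use $(a-b)^2\le a^2+b^2$ for $a,b\ge0$.

**Clusters.** Let $N_0=\{1,\dots,n\}$. For $s\ge1$, let $N_s$ be a maximal subset of $N_{s-1}$ with pairwise distances greater than $8^s$. Put $\pi_0(i)=i$, and let $\pi_s(i)$ be the point of $N_s$ nearest to $\pi_{s-1}(i)$. By maximality,
$$\rho(\pi_{s-1}(i),\pi_s(i))\le8^s,\qquad\rho(i,\pi_s(i))\le\tfrac87\,8^s .$$
The level-$s$ *cluster* of $i$ is $A_s(i)\triangleq\{j:\pi_s(j)=\pi_s(i)\}$. It contains $\pi_s(i)$ and has diameter at most $3\cdot8^s$. Any two clusters are nested or disjoint, so there are fewer than $2n$ distinct ones. The *parent* of a cluster is the smallest cluster strictly containing it.

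**Vertical links.** The *rank* of a cluster $A$ is $h(A)\triangleq\lfloor\log_2|A|\rfloor$. The cluster $A$ cannot contain two disjoint clusters of rank $h(A)$, so it contains a unique smallest one. Let $\mu_A$ be the uniform distribution on that smallest cluster.

If $A$ and its parent $A'$ have equal rank, then $\mu_A=\mu_{A'}$. Otherwise, add the link $(\mu_A,\mu_{A'})$ with weight $2^{h(A)}$.

Fix a point $p$. For each $h$, at most one cluster $A\ni p$ of rank $h$ has a parent of larger rank. The lower ends $\mu_A$ therefore contribute at most $\sum_{h\ge0}2^h4^{-h}=2$ to the load of $p$.

For the upper ends, fix $h\ge1$ and consider the links with $p\in A'$ and $h(A')=h$. Their clusters $A$ are maximal among clusters of rank less than $h$, and hence are disjoint. They all lie in the largest rank-$h$ cluster containing $p$, which has fewer than $2^{h+1}$ points. Their weights thus sum to less than $2^{h+1}$. The upper ends contribute at most $\sum_{h\ge1}2^{h+1}4^{-h}=2$, so the total vertical load is at most $4$.

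The sequence $\mathbf 1_i=\mu_{A_0(i)},\dots,\mu_{A_s(i)}$ gives a walk with at most one link per level and at most one link of each weight. Its cost is at most $\sum_{h\ge0}2^{-h/2}<3.5$. Its length is at most $3\sum_{s'\le s}8^{s'}\le4\cdot8^s$. Joining two such walks shows:

$(\ast)$ *Two points of the same level-$s$ cluster are joined by a walk of cost at most $7$ and length at most $8^{s+1}$.*

**Horizontal links.** Let $F_s\triangleq N_s\setminus N_{s+2}$. Each point belongs to at most two of these sets. Fix $s$, and let all indices range over $F_s$. Define
$$B_u\triangleq\{v:\rho(u,v)\le11\cdot8^s\},\qquad P_{uv}\triangleq\frac{\mathbb 1_{v\in B_u}}{|B_u|},\qquad Q_v\triangleq\sum_uP_{uv},$$
$$\psi_u(p)\triangleq\frac{P_{up}}{1+Q_p}+\sum_v\frac{P_{uv}P_{pv}}{1+Q_v}.$$
In words, $u$ spreads its mass over $B_u$, and a point that receives much mass returns most of it to its senders.

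Summing over $p$ shows that $\psi_u$ is a probability vector. It is supported within distance $22\cdot8^s$ of $u$. Since $P_{uv}\le1/|B_u|$ and $\sum_vP_{pv}=1$,
$$\psi_u(p)\le\frac2{|B_u|},\qquad\sum_u\psi_u(p)=\frac{Q_p}{1+Q_p}+\sum_v\frac{Q_vP_{pv}}{1+Q_v}\le2. \tag{6}$$

Add the link $(\mathbf 1_u,\psi_u)$ for each $u$, and the link $(\psi_u,\psi_v)$ for each unordered pair $u\ne v$ with $v\in B_u$. All these links have weight $1$. The vector $\psi_u$ is used in $|B_u|$ of them. By (6), their load on a point $p\in F_s$ is at most
$$1+\sum_u|B_u|\psi_u(p)^2\le5,$$
and they put no load outside $F_s$.

The total load on any point is thus at most $4+2\cdot5\le16$, which proves (a). The number of links is at most $2n+\sum_s|F_s|^2\le2n+2n^2\le3n^2$.

**Walks.** Given $i\ne j$, choose $s\ge0$ with $8^s<\rho(i,j)\le8^{s+1}$. If $A_{s+2}(i)=A_{s+2}(j)$, then $(\ast)$ gives a walk of cost at most $7$ and length at most $8^{s+3}\le512\rho(i,j)$.

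Otherwise, $u=\pi_s(i)$ and $v=\pi_s(j)$ are distinct, and $\rho(u,v)\le(8+\frac{16}7)8^s\le11\cdot8^s$. We claim that both lie in $F_s$. Suppose that $v\in N_{s+2}$. Since
$$\rho(\pi_{s+1}(i),v)\le19\cdot8^s<\tfrac12\,8^{s+2},$$
$v$ is the unique point of $N_{s+2}$ nearest to $\pi_{s+1}(i)$. Then $\pi_{s+2}(i)=v=\pi_{s+2}(j)$, a contradiction. The argument for $u$ is symmetric.

Now go from $\mathbf 1_i$ to $\mathbf 1_u$ by $(\ast)$, then through $\psi_u$ and $\psi_v$ to $\mathbf 1_v$, and then to $\mathbf 1_j$ by $(\ast)$. The cost is at most $7+3+7=17$. The length is at most $(8+44+55+44+8)8^s\le512\rho(i,j)$. This proves (b). ∎

### A.3 Proof of Theorem 1

**Privacy.** Both calls to Sketch satisfy the hypothesis of Lemma 1, the second by Lemma 2(a). The parameters of the second call depend on $\mathcal X$ only through the output of the first. Adaptive composition and post-processing give $(\epsilon,\delta)$-DP.

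**Accuracy.** At a cost of $0.048$ in probability, we may treat both sketches as ideal. For $r\ge\tau$, (F3) with $x=4\log(6n)\le\tau/64$ gives
$$P\Big(|\chi_r^2/r-1|>\tfrac12\sqrt{\tau/r}\Big)\le2(6n)^{-4}. \tag{7}$$

In the first round, $\|Y_i-Y_j\|^2$ is distributed as $(D_{ij}^2+2\theta^2)\chi^2_\tau/\tau$. By (7), except with probability $n^2(6n)^{-4}$, all pairs satisfy
$$D_{ij}\le\rho(i,j)\le4(D_{ij}+\theta). \tag{8}$$
Condition on such a first round. By (8) and convexity of the norm, $\|u_e\|\le\frac14\sqrt{\lambda_e}\,\ell_e\le\sigma\sqrt{r_e}$. Each second-round variable $Y_{et}$ therefore has variance at most $2\sigma^2$.

Fix $e,e'$ and let $r=\min\{r_e,r_{e'}\}$. The pairs $(Y_{et},Y_{e't})$, $t\le r$, are i.i.d. centered Gaussian vectors with
$$\mathbb E\,Y_{et}Y_{e't}=\langle u_e,u_{e'}\rangle/\sqrt{r_er_{e'}}+\sigma^2\mathbb 1_{e=e'} .$$
Write $4Y_{et}Y_{e't}=(Y_{et}+Y_{e't})^2-(Y_{et}-Y_{e't})^2$. The variances of the sum and the difference total at most $8\sigma^2$. Two applications of (7) show that the average in (2) is within $\sigma^2\sqrt{\tau/r}$ of its mean. Hence
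$$|G_{ee'}-\langle u_e,u_{e'}\rangle|\le\sigma^2\sqrt{\tau\max\{r_e,r_{e'}\}}\le\theta\big(\sigma\sqrt{r_e}+\sigma\sqrt{r_{e'}}\big). \tag{9}$$
There are at most $9n^4$ pairs $(e,e')$, so (9) holds for all of them except with probability $36n^4(6n)^{-4}$. The total failure probability is at most $0.048+37/1296<0.1$.

The definition of $r_e$ gives $\sigma\sqrt{r_e}\le\sqrt{\lambda_e}\,\ell_e+2\theta$. By Lemma 2(b),
$$\sum_{e\in W_{ij}}|c_e|\le68,\qquad\sum_{e\in W_{ij}}|c_e|\,\sigma\sqrt{r_e}\le2048\rho(i,j)+136\theta .$$
Combining these bounds with (3), (8) and (9), we obtain an absolute constant $C_1\ge1$ such that
$$|S_{ij}-D_{ij}^2|\le2\theta\Big(\sum_{e\in W_{ij}}|c_e|\Big)\Big(\sum_{e\in W_{ij}}|c_e|\,\sigma\sqrt{r_e}\Big)\le C_1\theta(D_{ij}+\theta).$$

If $D_{ij}\ge\theta$, then $|\hat D_{ij}-D_{ij}|\le|S_{ij}-D_{ij}^2|/D_{ij}\le2C_1\theta$. If $D_{ij}<\theta$, then $|\hat D_{ij}-D_{ij}|\le|S_{ij}-D_{ij}^2|^{1/2}\le2C_1\theta$.

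Thus $\mathcal X$ itself has misfit at most $2C_1\theta$, and $\mathcal Z$ has misfit at most $(2C_1+1)\theta$. The triangle inequality gives $\operatorname{dis}(\mathcal X,\mathcal Z)\le(4C_1+1)\theta$. ∎

### A.4 Proof of Corollary 1

(a) At distance $D$, the kernel is proportional to $t^\beta K_\beta(t)$, where $t=\sqrt{2\beta}D/l$ and $K_\beta$ is the modified Bessel function. Its logarithmic derivative in $t$ is $-K_{\beta-1}(t)/K_\beta(t)$. This lies in $[-1,0]$, because $K_a(t)$ increases with $|a|$ and $|\beta-1|\le\beta$.

(b) The function $D\mapsto\exp(-D^2/(2l^2))$ is $(1/l)$-Lipschitz.

(c) Let $\omega\in\mathbb R^T$ be the weights that $\tilde\mu(z_i)$ gives to the observed rows $i_1,\dots,i_T$. Let $v=\mathbf 1_i-\sum_t\omega_t\mathbf 1_{i_t}$, so that $\|v\|_1^2\le2+2T\|\omega\|^2$. Writing $K_{\mathcal X\mathcal X}$ and $K_{\mathcal Z\mathcal Z}$ for the covariance matrices, the mean squared error is
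$$v^\top K_{\mathcal X\mathcal X}v+\sigma_0^2\|\omega\|^2\le v^\top K_{\mathcal Z\mathcal Z}v+(\sigma_0^2+2\eta T)\|\omega\|^2+2\eta=\tilde\sigma^2(z_i)+2\eta .\qquad∎$$

### A.5 Proof of Theorem 2

(a) Let $R=\lfloor\log n/(4\epsilon)\rfloor$. Since $n\ge55$, we have $R\ge\log n/(8\epsilon)$. For $i<n$, form $\mathcal X^{(i)}$ by moving $x_i$ a distance $R$ directly away from $x_n$, in any direction if the two coincide.

The distance between rows $i$ and $n$ is $D_{in}+R$ in $\mathcal X^{(i)}$, and $D_{in}$ in every other $\mathcal X^{(j)}$. These $n-1$ datasets therefore have pairwise distortion at least $R>2\log n/(20\epsilon)$. Moreover,
$$\exp(R\epsilon)\Big(\frac1{n-1}+\sqrt\delta\Big)\le2n^{-1/4}<0.9 .$$
Lemma 4 gives the claim.

(b) We have $q\ge1$. If $q\le128\log n$, the claim follows from (a). Otherwise, set
$$b=\lfloor\log_2(2n/q)\rfloor,\qquad d'=b\lfloor q/(4b)\rfloor,\qquad R=\lfloor d'/(16\epsilon)\rfloor .$$
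Then $1\le b\le q/8$ and $q/8\le d'\le q/4$. Also $d'\ge64$, so $R\ge d'/(32\epsilon)$.

Split the first $d'$ coordinates into blocks of size $b$. Let $U$ consist of the unit vectors that are supported on one block and have entries $\pm b^{-1/2}$ there. Then $|U|=(d'/b)2^b\le n/2$. The base dataset has one row $Mu$ for each $u\in U$, where $M$ is large. Its other rows, including row $1$, are zero.

By the Gilbert–Varshamov bound, there is a set $V\subset\{\pm1\}^{d'}$ of size at least $\exp(d'/8)$ with pairwise Hamming distances at least $d'/4$. For each $v\in V$, form a dataset by moving row $1$ to $Rv/\sqrt{d'}$.

Distinct $v,v'\in V$ disagree in at least $b/4$ coordinates of some block. The vector $u\in U$ that has the signs of $v$ on this block satisfies $\langle u,v-v'\rangle\ge\sqrt b/2$. For fixed $x$, $\|Mu-x\|-M\to-\langle u,x\rangle$ as $M\to\infty$. Hence, for large $M$, the datasets have pairwise distortion greater than $\frac R3\sqrt{b/d'}$.

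Finally, $\sqrt\delta\le\exp(-q/2)$, so
$$\exp(R\epsilon)\big(1/|V|+\sqrt\delta\big)\le2\exp(-d'/16)<0.9 .$$
Lemma 4 applies with
$$\alpha=\frac R6\sqrt{b/d'}\ge\frac{\sqrt{bd'}}{192\epsilon}=\Omega\Big(\frac{\sqrt{q\log(2n/q)}}\epsilon\Big).$$
Taking the larger of this bound and that of (a) completes the proof. ∎

### A.6 Auxiliary Results

Let $g$ be a standard Gaussian vector. We use four known facts.

**(F1) Gaussian concentration.** If $F$ is $L$-Lipschitz, then $P(F(g)>\mathbb EF(g)+s)\le\exp(-s^2/(2L^2))$ for $s>0$. If $F_1,\dots,F_n$ are $L$-Lipschitz, then $\mathbb E\max_pF_p(g)\le\max_p\mathbb EF_p(g)+L\sqrt{2\log n}$.

**(F2)** (Dwork and Roth, 2014, Theorem A.1.) Let $\epsilon',\delta'\in(0,1)$ and $\sigma>\|v\|\sqrt{2\log(1.25/\delta')}/\epsilon'$. Then the laws of $\sigma g$ and $v+\sigma g$ satisfy the $(\epsilon',\delta')$-DP inequality in both directions.

**(F3)** (Laurent and Massart, 2000.) For $x>0$, $P\big(|\chi^2_r/r-1|>2\sqrt{x/r}+2x/r\big)\le2\exp(-x)$.

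**(F4) The Wills functional bound** (McMullen, 1991; Vitale, 1996). For compact convex $\mathcal K$,
$$\mathbb E\exp\Big(\max_{u\in\mathcal K}\big(\langle g,u\rangle-\|u\|^2/2\big)\Big)\le\exp(w(\mathcal K)).$$

The next lemma obtains pure DP from an envelope of likelihoods discounted by distance. Envelopes of this kind are used by Borgs et al. (2018) and Fitzsimons (2026). Here (F4) controls the normalizing constant.

**Lemma 3.** *Let $\mathcal K\subset\mathbb R^N$ be compact, convex and symmetric about the origin, and let $\epsilon'>0$. There is a density $\bar h$ with $\bar h(y+v)\le\exp(\epsilon')\bar h(y)$ for all $y$ and all $v\in\mathcal K$, whose total variation distance from $\mathcal N(0,\sigma^2I)$ is at most $w(\mathcal K)/(\sigma\epsilon')$.*

*Proof.* Let $\phi$ be the density of $\mathcal N(0,\sigma^2I)$, and define
$$\phi_t(y)\triangleq\max_{u\in t\mathcal K}\phi(y-u),\qquad h(y)\triangleq\int_0^\infty\epsilon'\exp(-\epsilon't)\,\phi_t(y)\,dt .$$
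Since $\mathcal K$ is bounded, $\int\phi_t$ grows at most polynomially in $t$, so $h$ is integrable. Let $\bar h=h/\int h$.

For $v\in\mathcal K$, convexity gives $\phi_{t+1}(y+v)\ge\phi_t(y)$. Hence $h(y+v)\ge\exp(-\epsilon')h(y)$, and symmetry of $\mathcal K$ gives the first claim.

Let $\kappa=w(\mathcal K)/(\sigma\epsilon')$. The second claim is trivial if $\kappa\ge1$, so assume $\kappa<1$. Applying (F4) to $t\mathcal K/\sigma$ gives $\int\phi_t\le\exp(\kappa\epsilon't)$, so $\int h\le1/(1-\kappa)$. Since $h\ge\phi$, we obtain $\bar h\ge(1-\kappa)\phi$, which proves the claim. ∎

**Lemma 4.** *Let $\delta\le\epsilon^2$ and let $R$ be a positive integer. Suppose that $N$ datasets have pairwise distortion greater than $2\alpha$, and that each arises from a common dataset $\mathcal X^{(0)}$ by moving one row by at most $R$. If $\exp(R\epsilon)(1/N+\sqrt\delta)<0.9$, then every $(\epsilon,\delta)$-DP mechanism has distortion greater than $\alpha$, with probability greater than $0.1$, on one of these datasets.*

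*Proof.* By the triangle inequality, the $N$ sets of outputs that are within distortion $\alpha$ of the respective datasets are disjoint. One of them has probability at most $1/N$ under $\mathcal X^{(0)}$. The corresponding dataset is reached from $\mathcal X^{(0)}$ in $R$ steps between neighbors. Its success probability is therefore at most
$$\frac{\exp(R\epsilon)}N+\delta\,\frac{\exp(R\epsilon)-1}{\exp(\epsilon)-1}\le\exp(R\epsilon)\Big(\frac1N+\frac\delta\epsilon\Big)<0.9,$$
where the last step uses $\delta/\epsilon\le\sqrt\delta$. ∎
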